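# A short derivation of the extreme-value attractor of one-factor copulas with Durante generators

Claude

*Autonomous unpublished manuscript*

**Abstract**

One-factor copulas with Durante generators (FDG copulas) are high-dimensional dependence models whose extreme-value attractor has a closed form. Mazo, Girard and Forbes obtained this attractor, for twice continuously differentiable generators, by expanding an explicit expression of the copula. In this paper, we derive it in a few lines from the definition of the model, by looking at the first coordinate that exceeds its threshold. Each exponent of the attractor is the limit of one conditional probability. The proof holds in every dimension and only requires the derivatives of the generators to be continuous at 1. An example shows that this requirement cannot simply be dropped.

**Keywords:** extreme-value copula, one-factor copula, Durante generator, domain of attraction, first exceedance.

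## 1 Introduction

The dependence between the componentwise maxima of a large sample is described by an extreme-value copula, called the attractor of the copula of the observations; see [2] for a survey. Few high-dimensional models have an attractor that is both explicit and nonexchangeable. The FDG copulas of Mazo, Girard and Forbes [6] are such a model. They combine the one-factor construction of [4] with the bivariate copulas of [1], and their attractor is a product of powers of the ordered arguments [6, Theorem 2]. We first review the existing approaches to limits of this kind.

The proof in [6] starts from a closed form of the copula. Four families of sequences in this closed form are expanded separately, with second derivatives controlling the remainders. The expansions are multiplied out, the first-order terms are collected, and a summation by parts produces the exponents. Each step is elementary, but the simple form of the answer appears only at the end.

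Extreme-value limits of general one-factor copulas are studied in [5], and those of conditionally Gaussian models in [3]. In [3, Proposition 2], the factor is rescaled near 1 and the limit is an integral over a half-line. However, the linking copulas are assumed there to have continuous densities, whereas every Durante copula other than independence puts mass on the diagonal. In the FDG model, moreover, a coordinate can be extreme while the factor is not, and the rescaled integral misses this contribution.

A one-factor model is also a Markov tree shaped as a star. The theory of extremes of Markov trees [8] is very general, but it rests on weak limits of Markov kernels and on regular variation of measures, which is much more than the present problem needs.

The proof given here uses none of these results, nor the closed form of the copula. We split the event that some coordinate exceeds its threshold according to the first coordinate that does so. This device is classical; see [7] for its time-reversed form in the theory of stationary sequences. Our observation is that, for FDG copulas, it gives the exponents directly when the coordinates are examined in increasing order of their thresholds. We also shorten the identifiability argument of [6], in dimension at least three.

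Section 2 presents the model, the theorem and some examples. Section 3 concerns identifiability, and Section 4 is a discussion. The proofs are gathered in the Appendix.

## 2 FDG copulas and their attractors

The model is recalled in Section 2.1. Its attractor is given in Section 2.2, and examples follow in Section 2.3.

### 2.1 One-factor copulas with Durante generators

A *generator* is a nondecreasing function $f:[0,1]\to[0,1]$, differentiable on $(0,1]$, such that $f(1)=1$ and $t\mapsto f(t)/t$ is nonincreasing. Derivatives at 1 are taken from the left. Each generator defines a bivariate copula $\min(u,v)f(\max(u,v))$; see [1].

Let $f_1,\dots,f_d$ be generators, $d\ge2$. Consider standard uniform variables $U_0,U_1,\dots,U_d$ such that $U_1,\dots,U_d$ are independent given the factor $U_0$, and

$$P(U_0\le x,\ U_i\le v)=\min(x,v)\,f_i(\max(x,v)).$$

The distribution function $C$ of $(U_1,\dots,U_d)$ is the *FDG copula* with generators $f_1,\dots,f_d$. Differentiating the last display in $x$ gives

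$$P(U_i\le v\mid U_0=x)=\begin{cases} f_i(v) & \text{if } x<v,\\ v f_i'(x) & \text{if } x>v.\end{cases}\tag{1}$$

This formula, which is also the starting point of [6], and conditional independence are all we use about the model. Note that the first line of (1) does not depend on $x$. Throughout, we write

$$\lambda_i=1-f_i'(1).$$

The two monotonicity conditions on $f_i$ give $\lambda_i\in[0,1]$.

### 2.2 The extreme-value attractor

For $u\in[0,1]^d$, let $\sigma$ be any permutation with $u_{\sigma(1)}\le\dots\le u_{\sigma(d)}$, and put $u_{(i)}=u_{\sigma(i)}$ and $\lambda_{(i)}=\lambda_{\sigma(i)}$. Empty products and $0^0$ are equal to 1.

**Theorem 1.** *Let $C$ be an FDG copula such that $f_1',\dots,f_d'$ are continuous at 1. Then, for every $u\in[0,1]^d$,*

$$\lim_{n\to\infty}C\big(u_1^{1/n},\dots,u_d^{1/n}\big)^n=\prod_{i=1}^d u_{(i)}^{\chi_i},\qquad\text{where}\quad \chi_i=1-\lambda_{(i)}+\lambda_{(i)}\prod_{j<i}\big(1-\lambda_{(j)}\big).\tag{2}$$

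This contains Theorem 2 of [6], where the generators are assumed twice continuously differentiable on $[0,1]$. The limit is called the *EV-FDG copula*. Since $\chi_1=1$ and $\chi_2=1-\lambda_{(1)}\lambda_{(2)}$, its bivariate margins are the Cuadras-Augé copulas $\min(u_i,u_j)\max(u_i,u_j)^{1-\lambda_i\lambda_j}$, whose extremal dependence coefficients are $\lambda_i\lambda_j$.

The proof also explains the exponents. Number the coordinates so that their thresholds increase, and let the thresholds tend to 1. Given that $U_i$ exceeds its threshold, $\chi_i$ is the limiting probability that no earlier coordinate exceeds its own. There are two cases.

- With limiting probability $1-\lambda_i$, the factor is below the threshold of $U_i$. The exceedance then says nothing more about the earlier coordinates, which stay below their thresholds with probability tending to 1.
- With limiting probability $\lambda_i$, the factor is above the threshold of $U_i$, and hence above all the earlier thresholds. Each earlier $U_j$ then stays below its threshold, independently, with limiting probability $1-\lambda_j$.

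### 2.3 Examples

**Example 1 (Parametric generators).** The four families considered in [6] are smooth on $(0,1]$, so Theorem 1 applies to all of them. Table 1 gives the values of $\lambda$. For $0<\theta<1$, the Cuadras-Augé and Durante-exponential generators have an infinite derivative at 0, which plays no role here.

| family | $f(t)$ | range of $\theta$ | $\lambda$ |
|---|---|---|---|
| Cuadras-Augé | $t^{1-\theta}$ | $[0,1]$ | $\theta$ |
| Fréchet | $(1-\theta)t+\theta$ | $[0,1]$ | $\theta$ |
| Durante-sinus | $\sin(\theta t)/\sin\theta$ | $(0,\pi/2]$ | $1-\theta\cot\theta$ |
| Durante-exponential | $\exp((t^\theta-1)/\theta)$ | $(0,\infty)$ | $0$ |

Table 1: The coefficient $\lambda=1-f'(1)$ for four families of generators.

**Example 2 (An oscillating generator).** Differentiability alone does not imply (2). The function

$$f(t)=1-\frac12\int_0^{1-t}\Big(1+\sin\frac1y\Big)\,dy$$

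is a generator with $f'(1)=1/2$. For $d=2$ and $f_1=f_2=f$, one has $C(u^{1/n},u^{1/n})^n\to u^{13/8}$ for $0<u<1$, whereas (2) would give $u^{7/4}$.

## 3 Identifiability of parametric families

In [6], the parameters are estimated by matching a vector $\mathbf r(\boldsymbol\theta)$ of pairwise dependence coefficients to its empirical counterpart. The asymptotic theory uses three assumptions. The first, (A1), is a central limit theorem for the empirical coefficients, which [6] takes from earlier work and which we do not revisit. The other two, (A2) and (A3), are the conclusions of the following proposition.

**Proposition 1.** *Let $d\ge3$, let $\Theta$ be an open interval, and let $\lambda:\Theta\to(0,\infty)$ be twice continuously differentiable with $\lambda'>0$. Then $\mathbf r(\boldsymbol\theta)=(\lambda(\theta_i)\lambda(\theta_j))_{i<j}$ is a twice continuously differentiable homeomorphism from $\Theta^d$ onto its image, and its Jacobian matrix has rank $d$ everywhere.*

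All the maps $\mathbf r$ in [6, Theorem 3] have this form. In the Cuadras-Augé and Fréchet cases, $\lambda(\theta)=\theta$ on $(0,1)$. In the Durante-sinus case, $\lambda(\theta)=1-\theta\cot\theta>0$ on $(0,\pi/2)$, and $\lambda'(\theta)=(\theta-\sin\theta\cos\theta)/\sin^2\theta>0$. The condition $d\ge3$, implicit in [6], is necessary, because for $d=2$ the Jacobian matrix has a single row.

The proof uses the identity $\lambda(\theta_i)^2=r_{ij}r_{ik}/r_{jk}$, which already appears in [6]. Reading it as a smooth left inverse of $\mathbf r$ replaces the fixed-point lemma, the determinant and the induction used there.

## 4 Discussion

We have obtained the attractor of FDG copulas from one exact identity, equation (4) below, whose two terms give the two parts of $\chi_i$. Ordering the thresholds is what keeps the calculation short: once the factor is above the $i$-th threshold, the first $i$ coordinates all fall under the second line of (1). The range of the factor is therefore cut at a single point, and no terms have to be regrouped afterwards.

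Two questions remain. Identity (4) holds for all generators, so it could serve to describe the attractors that arise when the derivatives oscillate, as in Example 2. One may also ask whether the same decomposition gives explicit attractors for models with several factors.

## A Appendix

**Proof of Theorem 1.** Relabel the coordinates, together with their generators, so that $u_1\le\dots\le u_d$. If $u_1=0$, both sides of (2) vanish, since $\chi_1=1$. Otherwise put $v_i=u_i^{1/n}$, so that $v_1\le\dots\le v_d$, $v_i\to1$ and $n(1-v_i)\to-\log u_i$.

Let $A_i$ be the event that $U_j\le v_j$ for all $1\le j<i$. Splitting according to the first coordinate that exceeds its threshold,

$$1-C(v_1,\dots,v_d)=\sum_{i=1}^d p_i,\qquad p_i=P(A_i,\ U_i>v_i).\tag{3}$$

Given $U_0=x$, the coordinates are independent. For $x<v_i$, the conditional probability of $\{U_i>v_i\}$ is the constant $1-f_i(v_i)$, by (1). For $x>v_i$, the second line of (1) applies to every $j\le i$, because $v_j\le v_i$. Hence

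$$p_i=\big(1-f_i(v_i)\big)\,P(A_i,\ U_0\le v_i)+\int_{v_i}^1\big(1-v_if_i'(x)\big)\prod_{j<i}v_jf_j'(x)\,dx.\tag{4}$$

Let $n\to\infty$. In the first term, $1-f_i(v_i)=(1-v_i)(1-\lambda_i+o(1))$ by the definition of $f_i'(1)$, and the probability tends to 1 because it is at least $1-\sum_{j\le i}(1-v_j)$. In the second term, the integrand tends to $\lambda_i\prod_{j<i}(1-\lambda_j)$ uniformly on $[v_i,1]$, because the derivatives are continuous at 1. Therefore

$$p_i=(1-v_i)\big(\chi_i+o(1)\big),$$

which is also true when $v_i=1$, both sides being zero. By (3), $n(1-C(v_1,\dots,v_d))$ tends to $L=-\sum_i\chi_i\log u_i$, and so

$$C(v_1,\dots,v_d)^n=\Big(1-\frac{L+o(1)}{n}\Big)^n\longrightarrow e^{-L}=\prod_{i=1}^d u_i^{\chi_i}.\qquad\square$$

**Proof of the claims in Example 2.** Substituting $s=1/y$ and integrating by parts shows that $\int_0^h\sin(1/y)\,dy$ and $\int_0^h\cos(2/y)\,dy$ are $O(h^2)$ as $h\downarrow0$. In particular, $f'(1)=1/2$. For $0<y<1$,

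$$f'(1-y)=\frac12+\frac12\sin\frac1y,\qquad f'(1-y)^2=\frac38+\frac12\sin\frac1y-\frac18\cos\frac2y.$$

Since $0\le f'\le1$ and $f(1)=1$, we have $tf'(t)\le t\le f(t)\le1$, so $f$ is a generator. The averages of $f'$ and $(f')^2$ over $[v,1]$ tend to $1/2$ and $3/8$ as $v\uparrow1$.

Identities (3) and (4) do not use continuity of the derivatives. With $v_1=v_2=v=u^{1/n}$, they give $p_1=1-v$ and

$$\frac{p_2}{1-v}\longrightarrow\frac12+\Big(\frac12-\frac38\Big)=\frac58.$$

Thus $n(1-C(v,v))\to-\frac{13}{8}\log u$, and $C(v,v)^n\to u^{13/8}$. On the other hand, $\chi_1+\chi_2=1+3/4$. $\square$

**Proof of Proposition 1.** The map $\mathbf r$ is twice continuously differentiable because $\lambda$ is. For each $i$, choose $j,k$ such that $i,j,k$ are distinct, and set

$$g_i(\mathbf y)=\lambda^{-1}\Big(\sqrt{y_{ij}\,y_{ik}/y_{jk}}\Big),$$

with the convention $y_{ab}=y_{ba}$. As $\lambda'>0$, the set $\lambda(\Theta)$ is open and $\lambda^{-1}$ is continuously differentiable on it. So $\mathbf g=(g_1,\dots,g_d)$ is continuously differentiable on an open set containing $\mathbf r(\Theta^d)$, and $\mathbf g\circ\mathbf r$ is the identity. Hence $\mathbf r$ is injective with a continuous inverse. The chain rule gives $D\mathbf g(\mathbf r(\boldsymbol\theta))\,D\mathbf r(\boldsymbol\theta)=I_d$, so $D\mathbf r(\boldsymbol\theta)$ has rank $d$. $\square$
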